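\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,thmtools,thm-restate}
\declaretheorem{theorem}
\declaretheorem{lemma}
\declaretheorem{definition}
\declaretheorem{assumption}
\declaretheorem{property}
\newcommand{\mie}{\operatorname{MIE}}
\newcommand{\amie}{\operatorname{AMIE}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\CI}{\mathrel{\perp\mspace{-10mu}\perp}}

\title{Linking Model Intervention Effects to Direct Causes:\\ A Counterexample and a Short Proof of the Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
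\maketitle

\begin{abstract}
A common way to explain a classifier is to switch one feature on and off and average the change in the prediction. The main theorem of Cheng et al.\ (2024) states that, under faithfulness and related conditions, this average is non-zero exactly for the direct causes of the outcome. We show that the theorem is false as stated, so no proof of it at full strength can be given. If the absolute value is taken before averaging, the equivalence holds under the same hypotheses, and its proof takes three sentences. We also determine the causal graphs on which the original statement is true for all faithful binary distributions whose features have full support. They are exactly the graphs in which no two direct causes of the outcome share an ancestor.
\end{abstract}

\section{Introduction}

Feature attributions are often read causally: a feature that moves the prediction is taken to move the outcome. It is therefore useful to know when this reading is justified, and to have an argument that is easy to check.

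Cheng et al.~\cite{cheng} study the average model intervention effect (AMIE), the mean change in a prediction when one binary feature is moved from $0$ to $1$. Their Theorem~1 asserts that the features with non-zero AMIE are the direct causes of the outcome. Its proof observes that a direct cause changes the prediction in some context, and concludes that the average change is non-zero. This step fails, because changes of opposite signs can cancel. We show that faithfulness does not prevent the cancellation. A simpler proof of the printed theorem is thus impossible, and we prove corrected statements instead.

Earlier work is of two types, reviewed in Section~\ref{sec:summary} and Appendix~\ref{app:related}. The first identifies direct causes by conditional dependence or by a squared contrast~\cite{pearl88,quinzan,chen}. Our short proof is a minimal form of that known argument. The second studies the cancellation of average effects~\cite{hernan,yang}, and our counterexample uses the same mechanism. What we believe to be new is the exact description of the graphs on which faithfulness prevents cancellation. The contributions are as follows.

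\begin{enumerate}
\item We refute Theorem~1 of~\cite{cheng} with three binary variables (Theorem~\ref{thm:false}), and give a three-sentence proof of a corrected equivalence under the same hypotheses (Theorem~\ref{thm:main}). The correction extends to unobserved variables (Theorem~\ref{thm:latent}).
\item We give a necessary and sufficient condition on the graph for the original, signed statement to hold (Theorem~\ref{thm:graph}).
\end{enumerate}

\section{Preliminaries and problem definition}

The features $\bX=\{X_1,\dots,X_m\}$ and the outcome $Y$ take values in $\{0,1\}$. We write $y$ for the event $Y=1$ and, when $X_i$ is under discussion, $\bX'$ for $\bX\setminus\{X_i\}$. The variables are nodes of a causal directed acyclic graph (DAG) $\G$, and the \emph{direct causes} of $Y$ are its parents. Every node counts as one of its own ancestors. In particular, a node shares an ancestor with each of its descendants. Further graphical notions are in Appendix~\ref{app:background}.

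\begin{definition}[Model intervention effects~\cite{cheng}]\label{def:mie}
Let $f(\bx)$ be the probability that a model assigns to $y$ at the input $\bx$. Put
\[
\mie_i(\bx')=f(X_i=1,\bx')-f(X_i=0,\bx'),\qquad \amie_i=\E\,\mie_i(\bX').
\]
We abbreviate $\E\,|\mie_i(\bX')|$ to $\E|\mie_i|$.
\end{definition}

In~\cite{cheng} the two terms are written as conditional probabilities, which presupposes that both inputs have positive probability. If one of them has probability zero, the data do not determine the contrast, and we set $\mie_i(\bx')=0$. This convention plays no role when the features have \emph{full support}, that is, when $P(\bx)>0$ for all $\bx$.

The problem is to decide when these quantities identify the direct causes of $Y$.

\section{Linking intervention effects with direct causes}

This section states and discusses the results. Appendix~\ref{app:proofs} contains their proofs.

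\subsection{When all variables are observed}

We work with the hypotheses of Theorem~1 of~\cite{cheng}.

\begin{assumption}[Faithfulness]\label{as:faith}
The conditional independences of $P$ are exactly the d-separations of $\G$.
\end{assumption}

\begin{assumption}[An exact model]\label{as:model}
$f(\bx)=P(y\mid\bx)$ whenever $P(\bx)>0$.
\end{assumption}

\begin{assumption}[No unobserved or post-outcome variables]\label{as:sink}
The nodes of $\G$ are $\bX\cup\{Y\}$, and $Y$ has no children.
\end{assumption}

The claim in~\cite{cheng} is that these assumptions imply, for every $i$,
\begin{equation}\label{eq:claim}
\amie_i\ne0\quad\Longleftrightarrow\quad X_i\text{ is a direct cause of }Y.
\end{equation}
The implication from right to left is false.

\begin{restatable}[A direct cause with zero AMIE]{theorem}{thmfalse}\label{thm:false}
There is a strictly positive distribution of $(X_1,X_2,Y)$ for which Assumptions~\ref{as:faith}--\ref{as:sink} hold, $X_1$ is a direct cause of $Y$, and $\amie_1=0$.
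\end{restatable}

The distribution is given in Section~\ref{sec:example}. The next theorem shows that cancellation is the only obstacle.

\begin{restatable}[Linking absolute effects with direct causes]{theorem}{thmmain}\label{thm:main}
Under Assumptions~\ref{as:faith}--\ref{as:sink}, the following hold.
\begin{enumerate}
\item[(a)] $\E|\mie_i|\ne0$ if and only if $X_i$ is a direct cause of $Y$.
\item[(b)] If $\amie_i\ne0$, then $X_i$ is a direct cause of $Y$. The converse holds whenever $\mie_i$ does not take both positive and negative values.
\item[(c)] Fix $\G$ and a feature distribution with full support. Then \eqref{eq:claim} holds for every $i$, provided that the conditional probability table of $Y$ avoids one hyperplane for each direct cause.
\end{enumerate}
\end{restatable}

Part~(a) is the corrected theorem. Its score uses the same model evaluations as AMIE. Part~(b) covers a correctly specified logistic regression without interaction terms, where the sign of each effect is fixed by a coefficient. Part~(c) shows that tables drawn from a density give a counterexample with probability zero, so simulations of that kind would not reveal the error.

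One can also keep the signed score and restrict the graph. The required restriction can be described exactly.

\begin{restatable}[The graphs on which the signed link holds]{theorem}{thmgraph}\label{thm:graph}
Let $\G$ satisfy Assumption~\ref{as:sink}, let $X_i$ be a direct cause of $Y$, and let the model be exact.
\begin{enumerate}
\item[(a)] If $X_i$ shares no ancestor with any other direct cause, then $\amie_i\ne0$ for every distribution faithful to $\G$ whose features have full support.
\item[(b)] Otherwise, some strictly positive distribution faithful to $\G$ has $\amie_i=0$.
\end{enumerate}
\end{restatable}

With full support, the hypotheses of~\cite{cheng} therefore guarantee \eqref{eq:claim} for all $i$ precisely when the direct causes of $Y$ have pairwise disjoint sets of ancestors.

\subsection{When some variables are unobserved}

Now let $\G$ contain unobserved nodes as well. Following~\cite{cheng}, call $X_i$ an \emph{activator} if $X_i\to U\to Y$, and a \emph{proxy} if $X_i\leftarrow U\to Y$, for some unobserved $U$. Theorem~2 of~\cite{cheng} asserts that observed direct causes, activators and proxies all have non-zero AMIE.

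This assertion also fails. Apply Theorem~\ref{thm:graph}(b) to the graph with edges $X_1\leftarrow U\to X_2$ and $X_1\to Y\leftarrow X_2$, and then hide $U$. Since $P(y\mid x_1,x_2,u)$ does not depend on $u$, we still have $\amie_1=0$. The same correction as before applies.

\begin{restatable}[Linking absolute effects with causes, activators and proxies]{theorem}{thmlatent}\label{thm:latent}
Under Assumptions~\ref{as:faith} and~\ref{as:model}, $\E|\mie_i|\ne0$ if and only if $X_i$ and $Y$ are d-connected given $\bX'$. In particular, $\E|\mie_i|\ne0$ for every observed direct cause, activator and proxy.
\end{restatable}

We do not address Theorems~3 and~4 of~\cite{cheng}, which concern false positives.

\subsection{Summarising the results and discussions}\label{sec:summary}

Table~\ref{tab:summary} collects the results for observed variables.

\begin{table}[h]
\centering
\caption{Does a non-zero score characterise the direct causes? Assumptions~\ref{as:faith}--\ref{as:sink} and full support are in force.}\label{tab:summary}
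\begin{tabular}{lll}
\toprule
Score & No two direct causes share an ancestor & Some two share an ancestor\\
\midrule
$\amie_i$ & Always & For almost all tables, but not for all\\
$\E|\mie_i|$ & Always & Always\\
\bottomrule
\end{tabular}
\end{table}

The proof of Theorem~\ref{thm:main}(a) uses the Markov condition at $Y$ and one instance of faithfulness. It needs neither the additive noise model of~\cite{quinzan} nor the positivity assumed in~\cite[Proposition~6]{chen}. Its idea, however, is the one behind those results and behind the valid part of the proof in~\cite{cheng}, and we claim no new method there. The longer argument in Appendix~\ref{app:proofs} is needed only for Theorem~\ref{thm:graph}(b).

The position of the absolute value matters. All the AMIE values tabulated in~\cite{cheng} are positive, even for complementary indicators, so magnitudes may have been used in the experiments. The definition contains no absolute value, and taking one \emph{after} averaging would leave the counterexample intact.

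The restriction to a binary outcome matters too. It is suggested in~\cite{cheng} that conditional means extend the conclusions to continuous outcomes. Let $X_1$ be a fair coin and $Y=(1+X_1)\varepsilon$, with $\varepsilon$ independent and standard normal. This distribution is faithful to $X_1\to Y$, but both conditional means are zero. Even the absolute score then misses the cause.

\section{An exact example}\label{sec:example}

Let $\G$ have the edges $X_2\to X_1$, $X_1\to Y$ and $X_2\to Y$. Let $X_2$ be a fair coin, and put
\[
P(X_1=1\mid x_2)=\frac{2+x_2}{4},\qquad
P(y\mid x_1,x_2)=\begin{cases}1/4,&x_1=x_2,\\ 3/4,&x_1\ne x_2.\end{cases}
\]
Table~\ref{tab:example} gives the joint distribution. Switching on $X_1$ raises the probability of $y$ by $1/2$ in one half of the population and lowers it by $1/2$ in the other. Nevertheless, every two variables are dependent, both marginally and given the third, as checked in Appendix~\ref{app:proofs}.

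\begin{table}[h]
\centering
\caption{The joint probabilities, multiplied by $32$.}\label{tab:example}
\begin{tabular}{ccccc}
\toprule
$(x_1,x_2)$ & $(0,0)$ & $(1,0)$ & $(0,1)$ & $(1,1)$\\
\midrule
$Y=0$ & 6 & 2 & 1 & 9\\
$Y=1$ & 2 & 6 & 3 & 3\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Under the hypotheses of~\cite{cheng}, a non-zero AMIE certifies a direct cause, but a zero AMIE does not exclude one. Faithfulness rules out cancellation for a direct cause exactly when that cause shares no ancestor with the others. For binary variables, averaging the absolute effect restores the equivalence on every graph, with a very short proof.

\begin{thebibliography}{10}
\bibitem{chen} Y.~Chen and A.~Bhatia. Modeling and discovering direct causes for predictive models. arXiv:2412.02878, 2024.
\bibitem{cheng} D.~Cheng, Z.~Xu, J.~Li, L.~Liu, K.~Yu, T.~D. Le and J.~Liu. Linking model intervention to causal interpretation in model explanation. arXiv:2410.15648, 2024.
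\bibitem{hernan} M.~A. Hern\'an and J.~M. Robins. \emph{Causal Inference: What If}. Chapman \& Hall/CRC, 2020.
\bibitem{li} J.~Li et al. Linking a predictive model to causal effect estimation. arXiv:2304.04566, 2023.
\bibitem{meek} C.~Meek. Strong completeness and faithfulness in Bayesian networks. In \emph{Proc.\ UAI}, pages 411--418, 1995.
\bibitem{pearl88} J.~Pearl. \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.
\bibitem{pearl01} J.~Pearl. Direct and indirect effects. In \emph{Proc.\ UAI}, 2001. arXiv:1301.2300.
\bibitem{quinzan} F.~Quinzan, A.~Soleymani, P.~Jaillet, C.~R. Rojas and S.~Bauer. DRCFS: Doubly robust causal feature selection. arXiv:2306.07024, 2023.
\bibitem{richardson} T.~Richardson. Markov properties for acyclic directed mixed graphs. \emph{Scandinavian Journal of Statistics}, 30:145--157, 2003.
\bibitem{shachter} R.~D. Shachter. Bayes-Ball: The rational pastime. In \emph{Proc.\ UAI}, 1998.
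\bibitem{yang} Z.~Yang, S.~Xiao and B.~Mazaheri. Masking causality and conditional dependence. arXiv:2603.06984, 2026.
\end{thebibliography}

\appendix

\section{Background}\label{app:background}

A distribution is \emph{Markov} to a DAG if it is the product of conditional probability tables, one for each node given its parents. Equivalently, each node is independent of its non-descendants given its parents. In such a distribution, d-separation implies conditional independence~\cite{pearl88}. The distribution is \emph{faithful} if the converse also holds. It suffices to check faithfulness for pairs of single nodes, since two d-connected sets contain a d-connected pair.

A \emph{walk} follows edges in either direction and may repeat nodes and edges. An occurrence of a node $V$ on it is a \emph{collider} if it has the form $\to V\leftarrow$. We use the standard walk formulation of d-separation~\cite{shachter}.

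\begin{definition}[d-connection]
A walk is \emph{open} given $\bS$ if all its colliders are in $\bS$ and all its other node occurrences are outside $\bS$. Two nodes are \emph{d-connected} given $\bS$ if an open walk joins them, and \emph{d-separated} otherwise.
\end{definition}

A \emph{trek} is a path without colliders or repeated nodes. It consists of two directed branches, possibly of length zero, leaving a node called its \emph{top}. Two nodes share an ancestor if and only if a trek joins them.

The following result is used only for Theorem~\ref{thm:graph}(b).

\begin{property}[Meek~\cite{meek}]\label{pr:meek}
For any DAG with binary nodes, Lebesgue-almost every choice of conditional probability tables gives a faithful distribution.
\end{property}

\begin{property}\label{pr:cov}
Let $A,B\notin\bS$ be nodes of a binary DAG that are equal or d-connected given $\bS$, and let $\bs$ be any value of $\bS$. Some strictly positive Markov distribution has $\cov(A,B\mid\bs)\ne0$.
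\end{property}

Indeed, Property~\ref{pr:meek} gives a strictly positive faithful distribution. Dependent binary variables have non-zero covariance, so the conclusion holds at some value of $\bS$. Exchanging the labels $0$ and $1$ at suitable nodes of $\bS$ turns that value into $\bs$.

\section{Proofs}\label{app:proofs}

\thmfalse*

\begin{proof}[Proof of Theorem~\ref{thm:false}]
Take the distribution of Section~\ref{sec:example} and $f(\bx)=P(y\mid\bx)$. Then
\[
\amie_1=\tfrac12\cdot\tfrac12+\tfrac12\cdot\left(-\tfrac12\right)=0.
\]
The graph is complete, so faithfulness means that each pair of variables is dependent, both marginally and given the third. A $2\times2$ table expresses independence exactly when its determinant is zero. From Table~\ref{tab:example}, the determinants are
\[
\begin{array}{ll@{\qquad}ll}
(X_1,X_2): & 8\cdot12-4\cdot8=64, & (X_1,X_2)\mid Y=0: & 6\cdot9-1\cdot2=52,\\
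(X_1,Y): & 7\cdot9-5\cdot11=8, & (X_1,Y)\mid X_2=0: & 6\cdot6-2\cdot2=32,\\
(X_2,Y): & 8\cdot6-8\cdot10=-32, & (X_2,Y)\mid X_1=0: & 6\cdot3-2\cdot1=16.
\end{array}
\]
None of them is zero.
\end{proof}

Requiring $Y$ to be a deterministic function of the features does not rescue \eqref{eq:claim}. Keep the same features and put $Y=X_1+X_2\bmod2$. Again $\amie_1=0$, and with probabilities multiplied by $8$ the determinants are $4,1,-4$ in the left column and $6,4,2$ in the right.

\thmmain*

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) No feature descends from $Y$, so by the Markov condition $f(\bx)=P(y\mid\bx)$ depends, on the support of $\bX$, only on the parents of $Y$. If $X_i$ is not a parent, every $\mie_i(\bx')$ is therefore zero. Conversely, if $\E|\mie_i|=0$, then on the support $P(y\mid\bx)$ is a function of $\bx'$ alone, so $X_i\CI Y\mid\bX'$, and faithfulness excludes the edge $X_i\to Y$.

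(b) We have $|\amie_i|\le\E|\mie_i|$, with equality if $\mie_i$ does not take both signs. Apply (a).

(c) Non-parents are covered by (b). For a parent $X_i$, let $\bZ$ be the other parents and let $g(x_i,\bz)=P(y\mid x_i,\bz)$ be the table of $Y$. Then
\begin{equation}\label{eq:linear}
\amie_i=\sum_{\bz}P(\bz)\bigl(g(1,\bz)-g(0,\bz)\bigr).
\end{equation}
This is a linear form in $g$ which equals $1$ at $g(x_i,\bz)=x_i$. Its zero set is thus a hyperplane.
\end{proof}

\thmgraph*

\begin{proof}[Proof of Theorem~\ref{thm:graph}(a)]
No trek joins $X_i$ to the set $\bZ$ of other parents, so $X_i\CI\bZ$. Hence $\sum_{\bz}P(\bz)g(b,\bz)=P(y\mid X_i=b)$ for $b=0,1$, and \eqref{eq:linear} becomes
\[
\amie_i=P(y\mid X_i=1)-P(y\mid X_i=0).
\]
If this were zero, the adjacent nodes $X_i$ and $Y$ would be independent, contrary to faithfulness.
\end{proof}

For part~(b), we write down a family of distributions in which $\amie_i$ is always zero, and find a faithful member. Fix a parent $X_j\ne X_i$ of $Y$ that shares an ancestor with $X_i$. Let $\theta\in[0,1]^N$ list the table entries of the features, and put
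\[
\mu=P_\theta(X_j=1),\qquad h_i=X_i(X_j-\mu),\qquad h_k=X_k\ \text{ for each other parent $X_k$ of $Y$.}
\]
The family is
\begin{equation}\label{eq:family}
P(y\mid\bX)=\tfrac12+\sum_k t_kh_k,
\end{equation}
where $k$ ranges over the indices of all parents of $Y$ and $\sum_k|t_k|<1/2$. For $\theta\in(0,1)^N$, this gives a strictly positive distribution that is Markov to $\G$. It has $\mie_i=t_i(X_j-\mu)$, and so $\amie_i=0$.

\begin{lemma}[The family detects every connection to $Y$]\label{lem:detect}
Let a feature $A$ be d-connected to $Y$ given $\bS\subseteq\bX\setminus\{A\}$, and let $\bs$ be any value of $\bS$. There are $\theta\in[0,1]^N$ and $k$ such that $P_\theta(\bs)>0$ and $\cov_\theta(A,h_k\mid\bs)\ne0$.
\end{lemma}

\begin{proof}
Throughout, ``open'' means open given $\bS$. The childless node $Y\notin\bS$ cannot be an inner node of an open walk. Let $\bC$ be the set of features reached from $A$ by open walks, including $A$ itself. Then $\bC\cap\bS=\emptyset$, and every open walk from $A$ to a feature stays in $\bC\cup\bS$.

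Some parent of $Y$ lies in $\bC$. If $X_k\in\bC$ for a parent $X_k\ne X_i$, Property~\ref{pr:cov} finishes the proof. We may thus assume that $X_i\in\bC$ and $X_j\notin\bC$. In both constructions below, any feature whose table is not specified is made constant.

\medskip\noindent
\emph{Case 1: $X_j$ shares an ancestor with a node of $\bS$.}
Let $\tau$ be a shortest trek from $X_j$ to $\bS$, with last node $W$ and top $T$. Its only node in $\bS$ is $W$.

No node of $\tau$ is in $\bC$, because an open walk from $A$ to such a node could be extended to $X_j$. If the node is on the branch from $T$ to $X_j$, follow that branch. Otherwise go down to $W$, back up to $T$ and down to $X_j$; the only new collider is $W\in\bS$.

Apply Property~\ref{pr:cov} to the subgraph induced on $\bC\cup\bS$. This gives a strictly positive $P_0$ with $\cov_0(A,X_i\mid\bs)\ne0$. Use the tables of $P_0$ on $\bC\cup\bS$, and let each node of $\tau$ other than $T$ and $W$ copy its parent on $\tau$. Then $X_j=T$.
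\begin{itemize}
\item If $T=W$, the construction is complete, and $\bS=\bs$ fixes the value of $X_j$.
\item If $T\ne W$, make $T$ a fair coin and modify the table of $W$. When its parent on $\tau$ is $1$, it follows its table in $P_0$. Otherwise it takes the value opposite to its value in $\bs$. Now $\bS=\bs$ forces $T=1$, and given $T=1$ the nodes of $\bC\cup\bS$ have law $P_0$.
\end{itemize}
In both cases $P(\bs)>0$ and $0<\mu<1$. Given $\bs$, the node $X_j$ equals a constant $c\in\{0,1\}$, and $(A,X_i)$ has the same conditional law as under $P_0$. Therefore
\[
\cov(A,h_i\mid\bs)=(c-\mu)\cov_0(A,X_i\mid\bs)\ne0.
\]

\noindent
\emph{Case 2: $X_j$ shares no ancestor with any node of $\bS$.}
A trek from $A$ to $X_j$ would avoid $\bS$ and so be open, which is impossible as $X_j\notin\bC$. Hence the set $\bD$ of ancestors of $\bS\cup\{A\}$ contains no ancestor of $X_j$. Let $\tau$ be a trek between $X_j$ and $X_i$, with top $T$. Since $T\notin\bD$ and $\bD$ is closed under taking ancestors, $\tau$ avoids $\bD$.

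Take an open walk from $A$ to $X_i$. Let $V$ be its last node in $\bD$, and let $\rho$ be the part of the walk from there to $X_i$. The first edge of $\rho$ points away from $V$, since all parents of $V$ are in $\bD$. Also $\rho$ has no colliders, since $\bS\subseteq\bD$. Thus $\rho$ is a directed path and $V\in\bC$. No node of $\rho$ is an ancestor of $X_j$, because $V$ is not. Consequently, the first node $M$ of $\rho$ that lies on $\tau$ is on the branch from $T$ to $X_i$, and $M\ne T,V$.

By Property~\ref{pr:cov}, choose strictly positive tables with $\cov(A,V\mid\bs)\ne0$, and keep only those of the nodes in $\bD$. They determine the law of $\bD$, and hence this covariance. Make $T$ a fair coin, so that it is independent of $\bD$. Let $M$ be the product of its parent on $\rho$ and its parent on $\tau$. Let the other nodes of $\tau$, and the nodes of $\rho$ strictly between $V$ and $M$, copy their parent on the respective path. Then $X_j=T$, $X_i=TV$ and $\mu=1/2$. So $h_i=TV/2$, and
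\[
\cov(A,h_i\mid\bs)=\tfrac14\cov(A,V\mid\bs)\ne0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}(b)]
We first choose $\theta$. Each expression $P_\theta(\bs)^2\cov_\theta(A,h_k\mid\bs)$ is a polynomial in $\theta$. For each of the finitely many triples $(A,\bS,\bs)$ in Lemma~\ref{lem:detect}, select a $k$ for which this polynomial is not identically zero. Its zero set has measure zero. By Property~\ref{pr:meek}, we can fix $\theta\in(0,1)^N$ outside all these zero sets such that the feature distribution is faithful to $\G$ with $Y$ removed.

We next choose $t=(t_k)$ in \eqref{eq:family}. For each triple in the lemma,
\begin{equation}\label{eq:covy}
\cov(A,Y\mid\bs)=\sum_k t_k\cov(A,h_k\mid\bs)
\end{equation}
is a non-zero linear form in $t$. At $t=0$ the outcome is independent of $\bX$, so any two features that are dependent given a set $\bS$ of features are also dependent given $\bS\cup\{Y\}$. By continuity this remains true for all sufficiently small $t$. Fix such a $t$ at which none of the forms \eqref{eq:covy} vanishes.

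We know that $\amie_i=0$, and it remains to check that every d-connected pair is dependent. With $\bS\subseteq\bX$, there are three cases.

(1) Two features are d-connected given $\bS$. An open walk between them avoids $Y$, so they are dependent by the choice of $\theta$.

(2) A feature and $Y$ are d-connected given $\bS$. They are dependent because \eqref{eq:covy} is non-zero.

(3) Two features $A,B$ are d-connected given $\bS\cup\{Y\}$. If they are also d-connected given $\bS$, use (1) and the choice of $t$. Otherwise $A\CI B\mid\bS$, and a walk between them that is open given $\bS\cup\{Y\}$ must visit $Y$. Its parts up to the first visit and from the last visit show that both $A$ and $B$ are d-connected to $Y$ given $\bS$. Since $Y$ is binary, the law of total covariance gives, for any $\bs$,
\[
0=\cov(A,B\mid\bs)=\E\bigl[\cov(A,B\mid\bs,Y)\bigm|\bs\bigr]
+\frac{\cov(A,Y\mid\bs)\,\cov(B,Y\mid\bs)}{\operatorname{Var}(Y\mid\bs)}.
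\]
The last term is non-zero by the choice of $t$. The expectation is therefore non-zero too, and $A,B$ are dependent given $\bS\cup\{Y\}$.
\end{proof}

\thmlatent*

\begin{proof}[Proof of Theorem~\ref{thm:latent}]
The equality $\E|\mie_i|=0$ says that, on the support of $\bX$, $P(y\mid\bx)$ is a function of $\bx'$ alone. As $Y$ is binary, this is equivalent to $X_i\CI Y\mid\bX'$, and by Assumption~\ref{as:faith} to d-separation given $\bX'$. For unobserved $U$, the paths $X_i\to Y$, $X_i\to U\to Y$ and $X_i\leftarrow U\to Y$ are all open given $\bX'$.
\end{proof}

\section{Related Work}\label{app:related}

\subsection{Identifying Direct Causes}

Under faithfulness, the Markov boundary of a childless node is its set of parents~\cite{pearl88}. Theorem~\ref{thm:main}(a) expresses this classical fact in terms of model intervention effects. Pearl~\cite{pearl01} defines a controlled direct effect by requiring a change in \emph{some} setting of the other variables, which is the quantifier that the absolute value preserves. Li et al.~\cite{li} relate controlled direct effects to the conditional probabilities of a predictive model.

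Two results are especially close to the corrected theorem. Quinzan et al.~\cite[Lemma~3.2]{quinzan} show, for additive noise models, that $X_i$ is a parent of $Y$ exactly when $\E[(\E[Y\mid\bX]-\E[Y\mid\bX'])^2]\ne0$. In our setting their score equals $\E[\pi(1-\pi)\mie_i^2]$, where $\pi=P(X_i=1\mid\bX')$, so the idea of removing the sign before averaging is already present there. Chen and Bhatia~\cite[Proposition~6]{chen} show, under positivity, that a feature is a direct cause in the interventional sense exactly when it is dependent on the outcome given all other features. With unobserved variables, the set identified in Theorem~\ref{thm:latent} is the Markov blanket of $Y$; see Richardson~\cite{richardson} for Markov blankets in mixed graphs.

\subsection{Cancellation and Faithfulness}

Hern\'an and Robins~\cite{hernan} discuss opposite effects in two halves of a population as a \emph{violation} of faithfulness. There the treatment is unconfounded, in agreement with Theorem~\ref{thm:graph}(a). Yang, Xiao and Mazaheri~\cite{yang} study decision rules whose conditional effects are non-zero but average to zero, and their motivating example is of the same kind as ours. Their question is the reward that such rules can attain. Theorem~\ref{thm:graph} asks on which DAGs cancellation is compatible with full faithfulness.

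The method of finding one witness for each dependence and then avoiding the zeros of finitely many polynomials is taken from Meek~\cite{meek}. His theorem alone does not give Theorem~\ref{thm:graph}(b), because the parameters with $\amie_i=0$ themselves form a null set. Lemma~\ref{lem:detect} supplies the witnesses inside that set.

\end{document}
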